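# A SHORT PROOF FOR THE ADAPTIVE CONTROL OF SPAN-CONTRACTING MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

Consider a Markov decision process with countable state space and bounded rewards whose data depend continuously, uniformly in state and action, on a consistently estimated parameter. Hübner proved that, under multi-step span contraction, both the method of estimation and control and non-stationary value iteration approximate the true relative value function and yield average optimal policies. We give a short self-contained proof. It rests on one elementary inequality, treats both methods together, and uses the contraction only on a small ball around the true relative value function.

## 1. INTRODUCTION

A controller who does not know the parameter $\vartheta$ of a decision process has to act on estimates $\vartheta_n$. One possibility is to solve the optimality equation anew for each estimate (estimation and control, cf. [10, 11]). A cheaper one is to carry out a single value iteration step for each estimate (non-stationary value iteration, cf. [1, 4]). Hübner [8] reduced the average optimality of both methods to the convergence of the computed functions $u_n$ to the true relative value function $w^\vartheta$. In [9] he proved this convergence when some power of the optimal reward operator contracts the span. These results are Theorems 1 and 2 below.

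The difficulty is that the error caused by a wrong parameter grows with the span of $u_n$, which is not known in advance to be bounded. In [9] this leads to a coupled system of inequalities for the iterates within one contraction period. The system is solved recursively and then passed to a lemma on disturbed contractions, while estimation and control requires a separate argument, for which [9] refers to [8]. Alternatively, one could restore a one-step contraction by constructing a Lyapunov function or a new seminorm, as is done in other settings in [3, 5]. A disturbed recursion with an error depending on the iterate would still remain.

Here the difficulty is avoided. We replace $u_n$ by its radial projection onto a small ball around $w^\vartheta$ and compare the computed iterates with the exact orbit of this projection. That orbit stays in the ball, where the parameter errors are uniformly small, and the part of $u_n$ that was cut off cannot grow. So outside the ball the distance to $w^\vartheta$ falls by a fixed amount in every period. No system of inequalities, lemma on sequences or auxiliary seminorm is needed.

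Cutting a segment in order to pass from small to large distances is a known device of metric fixed point theory, cf. Boyd and Wong [2]. Related results on inexact orbits of nonexpansive maps are due to Reich and Zaslavski [12]. Our two lemmas are standard in substance, and the proof of Theorem 1 is the classical argument of Mandl [11]; all three are proved in full. The contribution of this note is the proof of Theorem 2, which also allows the contraction hypothesis to be weakened (Remark 1).

## 2. NOTATIONS AND ASSUMPTIONS

We use the model of [9]. Let $I$ be a countable state space with a fixed state $i_0$, let $A(i)\neq\emptyset$ be the decision sets, and put $K:=\{(i,a): i\in I,\ a\in A(i)\}$. Each $\vartheta$ in a topological space $\Theta$ determines transition probabilities $p^\vartheta_{ij}(a)$ and rewards $r_i^\vartheta(a)$.

Let $\Pi$ be the set of deterministic history-dependent policies. A policy $\pi$, a parameter $\vartheta$ and an arbitrary starting distribution determine the law $P^\vartheta_\pi$ of the states $X_n$ and actions $A_n$. The history at stage $n$ is a function of $(X_0,\dots,X_n)$ and $I$ is countable, so no questions of measurability arise.

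For a bounded real function $u$ on any set let $\operatorname{sp}u:=\sup u-\inf u$. This is a seminorm which vanishes on constants. All functions $u,v,u_n$ on $I$ below are bounded. Put
$$
\mathbf L^\vartheta u(i,a):=r_i^\vartheta(a)+\sum_{j\in I}p^\vartheta_{ij}(a)u(j),\qquad 
\mathbf U^\vartheta u(i):=\sup_{a\in A(i)}\mathbf L^\vartheta u(i,a).
$$
Then $\mathbf U^\vartheta(u+c)=\mathbf U^\vartheta u+c$ for constants $c$. A decision rule $g$ is an $\varepsilon$-maximizer of $\mathbf L^\vartheta u$ if $\mathbf L^\vartheta u(i,g(i))\ge \mathbf U^\vartheta u(i)-\varepsilon$ for all $i$.

The following assumptions refer to every $\vartheta\in\Theta$.

**(B)** (Boundedness): $r^\vartheta$ is bounded on $K$.

**(C)** (Continuity): As $\vartheta'\to\vartheta$,
$$
\Delta r(\vartheta',\vartheta):=\sup_{(i,a)\in K}|r^{\vartheta'}_i(a)-r^\vartheta_i(a)|\to0,\qquad
\Delta p(\vartheta',\vartheta):=\sup_{(i,a)\in K}\sum_{j\in I}|p^{\vartheta'}_{ij}(a)-p^\vartheta_{ij}(a)|\to0 .
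$$

**(MSC)** (Multi-step span contraction): There are $\nu\ge1$ and $0<\varrho\le1$, which may depend on $\vartheta$, such that for all $u,v$
$$
\operatorname{sp}[(\mathbf U^\vartheta)^\nu u-(\mathbf U^\vartheta)^\nu v]\le(1-\varrho)\operatorname{sp}(u-v).
$$

**(E)** (Estimation): The given estimates $\hat\vartheta_n$, which are functions of the history at stage $n$, converge to $\vartheta$ $P^\vartheta_\pi$-a.s. for every $\pi\in\Pi$.

**(UBS)** (Unique bounded solution): There is exactly one pair of a bounded function $w^\vartheta$ and a number $k^\vartheta$ with $\mathbf U^\vartheta w^\vartheta=w^\vartheta+k^\vartheta$ and $w^\vartheta(i_0)=0$.

**Lemma 1** (cf. [9], Lemma 2). (B) and (MSC) imply (UBS).

*Proof.* The bounded functions vanishing at $i_0$ form a Banach space under $\operatorname{sp}$, which is equivalent there to the supremum norm. On this space let $Tu:=\mathbf U^\vartheta u-\mathbf U^\vartheta u(i_0)$. Since $T^\nu u-(\mathbf U^\vartheta)^\nu u$ is constant, $T^\nu$ is a contraction and has a unique fixed point $w$. As $Tw$ is also fixed by $T^\nu$, we have $Tw=w$. Thus $T$ has exactly one fixed point, which is (UBS). □

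**Definition.** Let $u_n$, $n\ge 0$, be functions on $I$, where $u_n$ depends on $(\vartheta_0,\dots,\vartheta_n)\in\Theta^{n+1}$. They form an *admissible approximation* if $\operatorname{sp}(u_n-w^\vartheta)\to0$ whenever $\vartheta_n\to\vartheta$.

We can now state the results. Write $R_N:=\sum_{n<N}r^\vartheta_{X_n}(A_n)$.

**Theorem 1** ([8]; [9], Th. 1). Assume (B), (C), (E) and (UBS). Let $(u_n)$ be an admissible approximation and let $\varepsilon_n\to0$. For each $(\vartheta_0,\dots,\vartheta_n)$ let $g_n$ be an $\varepsilon_n$-maximizer of $\mathbf L^{\vartheta_n}u_n$. Let $\tilde\pi$ be the policy which chooses $g_n(X_n)$ at stage $n$, with $g_n$ formed from $(\hat\vartheta_0,\dots,\hat\vartheta_n)$. Then $\tilde\pi$ is average optimal: for all $\vartheta\in\Theta$ and $\pi\in\Pi$,
$$
\limsup_{N\to\infty}\frac1N E^\vartheta_\pi R_N\le k^\vartheta=\lim_{N\to\infty}\frac1N E^\vartheta_{\tilde\pi}R_N .
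$$
Moreover, $\limsup R_N/N\le k^\vartheta$ holds $P^\vartheta_\pi$-a.s., and $R_N/N\to k^\vartheta$ holds $P^\vartheta_{\tilde\pi}$-a.s.

**Theorem 2** ([9], Th. 2). Assume (B), (C) and (MSC). Then each of the following is an admissible approximation:

(a) $u_n:=w^{\vartheta_n}$;

(b) $u_{n+1}:=\mathbf U^{\vartheta_n}u_n$, with an arbitrary bounded $u_0$.

Hence under (B), (C), (E) and (MSC) both methods yield average optimal policies.

## 3. PROOFS OF THE THEOREMS

Both proofs use the following inequality. It combines the nonexpansiveness of $\mathbf U^\vartheta$ (the case $\vartheta'=\vartheta$) with a perturbation bound of Hinderer [7] and Whitt [13].

**Lemma 2.** Under (B), for all $\vartheta',\vartheta,u,v$,
$$
\operatorname{sp}(\mathbf U^{\vartheta'}u-\mathbf U^\vartheta v)\le\operatorname{sp}(\mathbf L^{\vartheta'}u-\mathbf L^\vartheta v)\le\operatorname{sp}(u-v)+2\Delta r(\vartheta',\vartheta)+\Delta p(\vartheta',\vartheta)\operatorname{sp}v .
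$$

*Proof.* Constant upper and lower bounds for the difference of two functions on $K$ also bound the difference of their suprema over $a$. This gives the first inequality. With $c:=\frac12(\sup v+\inf v)$ and the argument $a$ omitted,
$$
(\mathbf L^{\vartheta'}u-\mathbf L^\vartheta v)(i)=\sum_jp^{\vartheta'}_{ij}(u-v)(j)+\Big[r_i^{\vartheta'}-r_i^\vartheta+\sum_j(p^{\vartheta'}_{ij}-p^\vartheta_{ij})(v(j)-c)\Big].
$$
The first sum lies between $\inf(u-v)$ and $\sup(u-v)$. The bracket has modulus at most $\Delta r+\frac12\Delta p\operatorname{sp}v$. □

**Proof of Theorem 2.** Let $\vartheta_n\to\vartheta$, and write $\mathbf U:=\mathbf U^\vartheta$, $w:=w^\vartheta$, $d_n:=\operatorname{sp}(u_n-w)$. Fix $\varepsilon>0$ and put
$$
V:=\{v:\operatorname{sp}(v-w)\le\varepsilon\},\qquad \eta:=\varrho\varepsilon/2 .
$$
Since $\mathbf Uw-w$ is constant, Lemma 2 shows that $\mathbf U$ maps $V$ into itself, and (MSC) gives
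$$
\operatorname{sp}(\mathbf U^\nu v-w)\le\varepsilon-2\eta\qquad(v\in V).\tag{1}
$$
The span is bounded on $V$. So by Lemma 2 and (C) there is an $n_0$ such that
$$
\operatorname{sp}(\mathbf U^{\vartheta_m}u-\mathbf Uv)\le\operatorname{sp}(u-v)+\eta/\nu\qquad(m\ge n_0,\ v\in V,\ u\text{ arbitrary}).\tag{2}
$$

For $n\ge n_0$ project $u_n$ onto $V$:
$$
v:=w+\frac{\varepsilon}{\max(d_n,\varepsilon)}(u_n-w)\in V,\qquad \operatorname{sp}(u_n-v)=\max(d_n,\varepsilon)-\varepsilon .
$$
Let $z$ arise from $u_n$ by applying any $\nu$ of the operators $\mathbf U^{\vartheta_m}$, $m\ge n_0$, with repetitions allowed. The orbit $v,\mathbf Uv,\mathbf U^2v,\dots$ stays in $V$, so $\nu$ applications of (2) give $\operatorname{sp}(z-\mathbf U^\nu v)\le\operatorname{sp}(u_n-v)+\eta$. Adding (1), we obtain
$$
\operatorname{sp}(z-w)\le\max(d_n,\varepsilon)-\eta .\tag{3}
$$

In case (a) take $z=(\mathbf U^{\vartheta_n})^\nu u_n=u_n+\nu k^{\vartheta_n}$. Then (3) reads $d_n\le\max(d_n,\varepsilon)-\eta$, which forces $d_n<\varepsilon$.

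In case (b) take $z=u_{n+\nu}$. Then (3) reads $d_{n+\nu}\le\max(d_n,\varepsilon)-\eta$. So along each residue class modulo $\nu$, the sequence $(d_n)_{n\ge n_0}$ falls by at least $\eta$ per step until it is at most $\varepsilon$, and then it stays below $\varepsilon$.

In both cases $d_n\le\varepsilon$ for all large $n$. Since $\varepsilon$ was arbitrary, $d_n\to0$. □

**Proof of Theorem 1.** Fix $\vartheta$ and omit it as a superscript. The function
$$
\varphi(i,a):=\mathbf Uw(i)-\mathbf Lw(i,a)=w(i)+k-\mathbf Lw(i,a)
$$
is bounded and non-negative. Under any policy the variables $D_n:=w(X_{n+1})-\sum_jp_{X_nj}(A_n)w(j)$ are uniformly bounded martingale differences, and telescoping gives
$$
\frac{R_N}{N}=k-\frac1N\sum_{n<N}\varphi(X_n,A_n)+\frac1N\Big[w(X_0)-w(X_N)+\sum_{n<N}D_n\Big].
$$
The last term is bounded, and it tends to $0$ a.s. by the strong law for bounded martingale differences ([6], Th. 2.18). Its expectation therefore tends to $0$ as well. Since $\varphi\ge0$, both upper bounds follow. By bounded convergence it remains to show that $\varphi(X_n,A_n)\to0$ a.s. under $\tilde\pi$.

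Let $\vartheta_n\to\vartheta$. An $\varepsilon_n$-maximizer of $\mathbf L^{\vartheta_n}u_n$ maximizes $\mathbf Lw$ up to an error of $\varepsilon_n+\operatorname{sp}(\mathbf L^{\vartheta_n}u_n-\mathbf Lw)$. Hence by Lemma 2, admissibility and (C),
$$
\sup_i\varphi(i,g_n(i))\le\varepsilon_n+\operatorname{sp}(u_n-w)+2\Delta r(\vartheta_n,\vartheta)+\Delta p(\vartheta_n,\vartheta)\operatorname{sp}w\to0 .
$$
By (E) this applies to almost every realization of $(\hat\vartheta_n)$. □

**Remark 1.** Apart from Lemma 1, (MSC) was used only to obtain (1), and there $\nu$ and $\eta>0$ may depend on $\varepsilon$. So in Theorem 2 one may replace (MSC) by (UBS) together with the following condition: for every $\vartheta$, $\operatorname{sp}[(\mathbf U^\vartheta)^mv-w^\vartheta]\to0$ uniformly on each set of functions $v$ of bounded span.

This condition is strictly weaker. Let $I=\{0,1\}$, let state $0$ be absorbing with reward $0$, and in state $1$ allow staying with reward $-1$ or moving to $0$ with reward $0$. Then $\mathbf U$ acts on $x=v(1)-v(0)$ as $x\mapsto\max(x-1,0)$. So (UBS) and the new condition hold with $w=0$, but no power of $\mathbf U$ is a span contraction.

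For finite $I$ the uniformity is automatic by Dini's theorem: the functions $v\mapsto\operatorname{sp}(\mathbf U^mv-w)$ are continuous and non-increasing in $m$ on the compact set $\{v\in V: v(i_0)=0\}$. Thus, for finite $I$ and under (B), (C) and (UBS), method (b) is admissible for every $u_0$ if and only if ordinary value iteration converges in span to $w^\vartheta$ for every $\vartheta$ and $u_0$. For necessity take $\vartheta_n\equiv\vartheta$.

**Remark 2.** It is observed in [9] that, given (UBS), the contraction is needed only for the pairs $(u_n,w)$ with $n$ large. This also follows from Lemma 2. Take $v=u_n$ instead of its projection, and let $z$ be as in case (a) or (b). The orbit of $v$ under $\mathbf U$ stays within $d_n$ of $w$, so $\nu$ applications of Lemma 2 give
$$
\operatorname{sp}(z-w)\le(1-\varrho)d_n+\delta_n(1+d_n)\quad\text{with }\delta_n\to0 .
$$
As soon as $\delta_n(1+\varepsilon)\le\varrho\varepsilon/2$, this implies (3), and the proof ends as before.
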